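\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\Rig}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\Sph}{\mathbb S}
\DeclareMathOperator{\area}{area}

\begin{document}

\begin{frontmatter}
\title{From finite-step to polynomial control Lyapunov functions:\\
convex versus finite input sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an exponentially controllable discrete-time system, the squared
Euclidean norm is a finite-step control Lyapunov function. We ask whether
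the number of steps can be reduced to one by raising the polynomial degree.
The answer is positive for $C^1$ control-affine systems whose input set is
a compact convex neighborhood of zero, provided that at the equilibrium the
input matrix is nonzero or the state Jacobian is invertible for some input.
Such systems have a sum-of-squares control Lyapunov function on every
compact subset of their domain of null controllability, with an arbitrarily
small loss in the decay rate. For bilinear systems with an invertible
system matrix the function is homogeneous and global. The answer is
negative for two input values. For every $M$ there is an open set of planar
two-mode switched linear systems for which the norm is a $(6M+4)$-step
control Lyapunov function, while no polynomial or real-analytic function is
a $k$-step control Lyapunov function for any $k\le M$, even locally.
\end{abstract}
\end{frontmatter}

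\section{Introduction}

A computational search for a Lyapunov function is only as good as the class
of candidates it runs through. Polynomials are the most common choice, and
for stability analysis this choice is backed by converse theorems.
Exponentially stable smooth vector fields have polynomial Lyapunov functions
on bounded regions~\cite{Peet}, and for polynomial vector fields a sum of
squares can be found~\cite{PP}. Switched linear systems that are stable
under arbitrary switching have homogeneous polynomial Lyapunov
functions~\cite{MBC,PJ}, although the degree cannot be bounded in terms of
the dimension~\cite{MBC,AJ,MCS}.

The \emph{finite-step} approach keeps the candidate simple and asks for a
decrease only after $M$ steps~\cite{GGLW}. Noroozi, Geiselhart, Gr\"une and
Wirth~\cite{NGGW} carried it over to control systems. They observed that the
norm is a finite-step control Lyapunov function (fs-CLF) for every
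exponentially stabilizable system, and built model predictive control (MPC)
schemes on this fact. In their contractive schemes the optimization horizon
is $M$.

There are thus two ways of enlarging the class of quadratic candidates: more
steps, or a higher degree. For a polynomial map without inputs the first can
be traded for the second, by summing the finite-step function along the
trajectory~\cite{GGLW}. For a control system the analogous construction
contains a minimization over inputs and does not return a polynomial. This
paper asks whether the trade is still possible. The answer depends on the
input set.

\begin{itemize}
\item[a)] Let $x^+=A(u)x$, where $u$ ranges over a compact convex set with
nonempty interior, $A$ is analytic, and $A(u)$ is invertible for some $u$.
If the norm is a fs-CLF with a linear decay function, then there is a global
one-step control Lyapunov function (CLF) which is a homogeneous sum of
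squares and has almost the same decay rate (Theorem~\ref{thm:hom}).

\item[b)] The same conclusion holds on compact subsets of the domain of null
controllability, without homogeneity, for the nonlinear systems of
Assumption~\ref{ass:g}, provided that the transient bound of the fs-CLF is
linear too (Theorem~\ref{thm:nonlinear}). This covers $C^1$ control-affine
systems whose input set is a compact convex neighborhood of zero, unless the
input matrix vanishes at the equilibrium and all state Jacobians there are
singular. The linearization at $(x,u)=(0,0)$ need not be stabilizable.

\item[c)] With two input values the conclusion fails, already for invertible
linear modes in the plane, and the failure persists under perturbation of
the matrices. There are systems for which the norm needs at most $6M+4$
steps, whereas every polynomial or analytic function needs more than $M$
(Theorem~\ref{thm:two}).
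\end{itemize}

The closest earlier results concern other classes of functions. Kellett and
Teel~\cite{KT} showed that asymptotic controllability in discrete time yields
a smooth CLF. Stabilizable switched linear systems have homogeneous
CLFs~\cite{JM}, and a minimum of finitely many quadratic forms
suffices~\cite{ZAHV}, but a convex CLF need not exist~\cite{BS}.
Stabilization of discrete-time systems that are linear in the state was
studied by Gr\"une and Wirth~\cite{GW}. To our knowledge, neither a polynomial
converse theorem for these control systems nor a switched linear system
without a polynomial CLF of any degree has been given. Approximating a known
CLF does not decide the question. Near the origin the approximation has to be
accurate in the relative sense, and c) shows that this can be impossible.

Both answers come from one feature of polynomials. Their sublevel sets can
have arbitrarily many long spikes, but only if the spikes are very thin. An
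input that varies continuously can place the successor state exactly on such
a spike. Finitely many invertible linear maps cannot do so.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:prelim}
recalls fs-CLFs. The three theorems are proved in Section~\ref{sec:main}.
Section~\ref{sec:concl} lists what remains open.

\section{Notation}\label{sec:notation}

We write $\N$ for the nonnegative integers, $|\cdot|$ for the Euclidean norm
and the induced matrix norm, and $\Sph$ for the unit sphere of $\R^n$. The
classes $\mathcal K$ and $\mathcal K_\infty$ of comparison functions have
their usual meaning. A function is positive definite if it is zero at the
origin and positive elsewhere on its domain. A \emph{form} is a homogeneous
polynomial, and \emph{SOS} means a sum of squares of real polynomials. For a
form $p$ and $x\ne0$ we put $\hat p(x):=p(x/|x|)$. A $C^\infty$ function is
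\emph{flat} at the origin if its Taylor series there is zero. Angles between
lines through the origin are taken in $[0,\pi/2]$.

\section{Preliminaries}\label{sec:prelim}

We recall the notion of a fs-CLF in local form and then derive a continuous
one-step CLF from it.

\subsection{Finite-step control Lyapunov functions}

Consider
\begin{equation}\label{eq:sys}
x(t+1)=g(x(t),u(t)),\qquad t\in\N,
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\U$, the set $\U\subset\R^m$ is compact, and
$g$ is continuous. The state reached from $\xi$ after $j$ steps of the input
sequence $\mathbf u$ is denoted by $g^j(\xi,\mathbf u)$. The \emph{domain of
null controllability} $\D$ consists of all $\xi$ from which some trajectory
converges to $0$. The following is a local version of the definition
in~\cite{NGGW}, with the norm as measurement function.

\begin{definition}\label{def:fs}
A continuous positive definite function $V$ on a neighborhood of $0$ is a
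local \emph{$M$-step CLF} if there are $\kappa\in\mathcal K$ and
$\alpha\in\mathcal K_\infty$, with $\alpha(s)<s$ for $s>0$, such that every
sufficiently small $\xi$ admits $\mathbf u\in\U^M$ with
\[
|g^j(\xi,\mathbf u)|\le\kappa(|\xi|)\quad(1\le j\le M),\qquad
V(g^M(\xi,\mathbf u))\le\alpha(V(\xi)).
\]
We say that \emph{the norm is a fs-CLF with rate} $\sigma\in(0,1)$ if this
holds for some $M$ with $V=|\cdot|$, $\alpha(s)=\sigma^Ms$ and a linear
$\kappa$.
\end{definition}

If the norm is a fs-CLF with rate $\sigma$, concatenating input blocks gives
constants $C,r>0$ such that each $\xi$ with $|\xi|\le r$ has a trajectory with
\begin{equation}\label{eq:exp}
|x(t)|\le C\sigma^t|\xi|,\qquad t\in\N.
\end{equation}
Conversely, \eqref{eq:exp} makes the norm a fs-CLF with any rate in
$(\sigma,1)$, by taking $M$ large. Our hypothesis is therefore local
exponential controllability. The finite-step feedback need not be continuous.

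\subsection{A continuous one-step CLF}

The next lemma is a standard value function construction. We include the
proof because we need continuity.

\begin{lemma}\label{lem:W}
Let the norm be a fs-CLF with rate $\sigma$ and let $\rho\in(\sigma,1)$. Then
\[
W(\xi):=\inf_{\mathbf u\in\U^{\N}}\ \sum_{t=0}^\infty
\rho^{-t}|g^t(\xi,\mathbf u)|
\]
is a continuous map from $\R^n$ to $[0,\infty]$. It is finite exactly on
$\D$, and it satisfies $W(0)=0$ and $W(\xi)\ge|\xi|$. For every $\xi\in\D$
there is $u\in\U$ with $W(g(\xi,u))\le\rho W(\xi)$.
\end{lemma}

\begin{proof}
The sum is lower semicontinuous in $(\xi,\mathbf u)$ and $\U^\N$ is compact.
Hence the infimum is attained and $W$ is lower semicontinuous. By
\eqref{eq:exp}, $W(\xi)\le C'|\xi|$ for $|\xi|\le r$, so $W$ is finite on $\D$.

If $W(\xi)<\infty$, an optimal trajectory satisfies $\rho^{-t}|x(t)|\to0$. In
particular $\xi\in\D$. Apply its first $t$ inputs to a nearby state $\xi'$ and
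continue optimally. For all large $t$ this gives
\[
\limsup_{\xi'\to\xi}W(\xi')\le W(\xi)+C'\rho^{-t}|x(t)|,
\]
so $W$ is also upper semicontinuous. The last assertion follows from
$W(\xi)=|\xi|+\rho^{-1}W(x(1))$.
\end{proof}

\section{Polynomial CLFs from fs-CLFs}\label{sec:main}

We first treat systems that are linear in the state, then pass to nonlinear
systems, and finally turn to two input values.

\subsection{Systems that are linear in the state}

In this subsection we consider
\begin{equation}\label{eq:lin}
x(t+1)=A(u(t))\,x(t),
\end{equation}
where $\U$ is compact and convex with nonempty interior and $A$ is
real-analytic on a neighborhood of $\U$. Bilinear systems are of this form,
and so are the exact discretizations of continuous-time bilinear systems. The
function $W$ of Lemma~\ref{lem:W} is now finite everywhere, and
$W(sx)=|s|W(x)$ for all $s\in\R$.

Call $x$ \emph{rigid} if the vectors $A(u)x$, $u\in\U$, span a space of
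dimension at most one, and let $\Rig$ be the set of rigid states. At a rigid
state the input cannot turn the successor. These states are dealt with first.

\begin{lemma}\label{lem:rigid}
Suppose that $A(u)$ is invertible for some $u\in\U$ and that the norm is a
fs-CLF with rate $\sigma$ for~\eqref{eq:lin}. Let $\sigma<\rho_0<\rho_1<1$,
and let $W$ be given by Lemma~\ref{lem:W} for $\rho_0$. Then there is a
positive definite SOS form $\Phi$, of some degree $\mu$, such that
$\varphi:=\Phi^{1/\mu}$ has the following property. For each
$x\in\Rig\setminus\{0\}$ there is $u\in\U$ such that $A(u)$ is invertible and
\begin{equation}\label{eq:both}
W(A(u)x)<\rho_1W(x),\qquad \varphi(A(u)x)<\rho_1\varphi(x).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\Rig\ne\{0\}$. Fix an invertible $A_*=A(u_*)$. A nonzero $x$
is rigid exactly if it is a common eigenvector of the matrices $A_*^{-1}A(u)$.
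Hence $\Rig$ is the union of joint eigenspaces $E_i$, on which
$A(u)x=a_i(u)A_*x$ with pairwise distinct continuous functions $a_i$. Joint
eigenspaces belonging to distinct eigenvalue functions are linearly
independent. So there are finitely many, and there is a linear map $L$ that
agrees on each $E_i$ with $A(u_i)$, where $u_i$ minimizes $|a_i|$. For rigid
$x$, the vector $Lx$ is a shortest successor of $x$, and all successors are
collinear. Therefore
\begin{equation}\label{eq:L}
W(Lx)\le\rho_0W(x),\qquad x\in\Rig .
\end{equation}
By analyticity, the inputs with invertible $A(u)$ are dense in $\U$. It thus
suffices to achieve $\varphi(Lx)<\rho_1\varphi(x)$ on $\Rig\setminus\{0\}$
and then to perturb $u_i$.

Put $Y_0:=\R^n$ and $Y_{k+1}:=L(Y_k\cap\Rig)$. This is a decreasing sequence
of finite unions of subspaces. To such a union assign the vector that counts
its maximal subspaces of dimensions $n,n-1,\dots,0$. In the lexicographic
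order, this vector strictly decreases when we pass to a smaller union, and it
does not increase when we take a linear image. Consequently
$Y_N=Y_{N+1}=:Y$ for some $N\ge1$, and the identity $Y=L(Y\cap\Rig)$ forces
$Y\subseteq\Rig$ and $LY=Y$. By \eqref{eq:L}, the spectral radius of $L$ on
the span of $Y$ is at most $\rho_0$. Fix $\rho'\in(\rho_0,\rho_1)$ and a norm
$\|\cdot\|$ on $\R^n$, induced by an inner product, with
$\|Lx\|<\rho'\|x\|$ on $Y\setminus\{0\}$.

For $0\le k<N$ let $R_k$ be an SOS form with zero set $Y_{k+1}$, for instance
a product of squared distances to subspaces. Put $R_N:=1$. We use the
\L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}: if $f_1,f_2$ are
continuous semialgebraic functions on a compact semialgebraic set and $f_1$
vanishes wherever $f_2$ does, then $|f_1|^q\le C|f_2|$ for some integer
$q\ge1$ and some $C$. On $\Rig$, the function $R_k(Lx)$ vanishes wherever
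$R_{k-1}(x)$ does, for $1\le k<N$. After replacing $R_1,\dots,R_{N-1}$
successively by suitable powers, we therefore have
\begin{equation}\label{eq:loj}
R_k(Lx)\le C R_{k-1}(x),\qquad x\in\Rig,\ \|x\|=1,\ 1\le k<N .
\end{equation}
With $\eta:=\rho'/\max\{1,\|L\|\}$ and a large even $\mu$, define
\[
\Phi:=\sum_{k=0}^N\Phi_k,\qquad
\Phi_k(x):=\eta^{k\mu}R_k(x)\,\|x\|^{\mu-\deg R_k}.
\]
This is an SOS form, and it is positive definite because $\Phi_N$ is.

Let $x\in\Rig$ with $\|x\|=1$. The constants below do not depend on $\mu$ or
$x$. We have $\Phi_0(Lx)=0$, and \eqref{eq:loj} gives
$\Phi_k(Lx)\le C(\rho')^\mu\Phi_{k-1}(x)$ for $1\le k<N$. If $\|Lx\|<\rho'$,
then $\Phi_N(Lx)\le(\rho')^\mu\Phi_N(x)$. Otherwise $x$ lies in a fixed
compact set disjoint from $Y$. There $R_{N-1}$ has a positive lower bound, so
$\Phi_N(Lx)\le C(\rho')^\mu\Phi_{N-1}(x)$. Altogether
$\Phi(Lx)\le C(\rho')^\mu\Phi(x)$, which is less than $\rho_1^\mu\Phi(x)$
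for large $\mu$.
\end{proof}

We can now prove the central result. Up to a root, the polynomial
constructed below is close to $\varphi$ at most points, but it drops to about
$W$ on a fine net of quadratic cones. Away from the rigid states, the input
is used to hit this net.

\begin{theorem}\label{thm:hom}
Consider \eqref{eq:lin}, with $\U$ compact and convex with nonempty interior
and $A$ real-analytic near $\U$. Assume one of the following:
\begin{itemize}
\item[(a)] $A(u)$ is invertible for some $u\in\U$;
\item[(b)] for every rigid $x$ there is $u\in\U$ with $A(u)x=0$.
\end{itemize}
If the norm is a fs-CLF with rate $\sigma$, then for every
$\rho\in(\sigma,1)$ there is a positive definite SOS form $V$, of some degree
$\nu$, such that
\begin{equation}\label{eq:goal}
\min_{u\in\U}V(A(u)x)\le\rho^{\nu}V(x)\qquad\text{for all }x\in\R^n .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\sigma<\rho_0<\rho_1<\rho$ and $\lambda>1$ with $\lambda^3\rho_1<\rho$.
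Let $W$ be given by Lemma~\ref{lem:W} for $\rho_0$. If $n=1$ we can take
$V=W^2$, so let $n\ge2$. In case (a) take $\Phi,\mu,\varphi$ from
Lemma~\ref{lem:rigid}. In case (b) take $\Phi=|x|^2$, $\mu=2$ and
$\varphi=|x|$. Multiply $\Phi$ by a constant and then choose an integer
$T\ge1$ so that
\begin{equation}\label{eq:scale}
\varphi(x)\ge w|x|\quad\text{with}\quad w:=\lambda\max_{\Sph}W,
\qquad\text{and}\qquad \lambda^{-T}\varphi\le W .
\end{equation}

\emph{Step 1: three kinds of states.} We claim that there are $\delta_0>0$
and a finite set $\M$ of invertible matrices in $A(\U)$ such that each
$x\in\Sph$ satisfies at least one of the following conditions.
\begin{itemize}
\item[(I)] There are $u,u'\in\U$ such that $W(A(v)x)<\rho_1W(x)$ for all $v$
in the segment $[u,u']$, and $A(u)x$ and $A(u')x$ span lines at an angle
greater than $\delta_0$.
\item[(II)] Both inequalities in \eqref{eq:both} hold for a matrix in $\M$.
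\item[(III)] $\varphi(A(u)x)<\rho_1W(x)$ for some $u\in\U$.
\end{itemize}
A rigid $x$ satisfies (II) for some invertible matrix in case (a), and (III)
in case (b). If $x$ is not rigid, choose $u$ with $W(A(u)x)\le\rho_0W(x)$. If
$A(u)x=0$, then (III) holds. Otherwise there are inputs $u'$ arbitrarily close
to $u$ for which $A(u')x$ is not a multiple of $A(u)x$. Indeed, collinearity
on a neighborhood of $u$ in $\U$ would extend to all of $\U$ by analyticity,
and $x$ would be rigid. Hence (I) holds with some positive angle. For fixed
inputs and a fixed angle the three conditions are open in $x$, so the claim
follows from compactness of $\Sph$.

\emph{Step 2: the net.} For $0<\delta<\delta_0/2$ choose finitely many
$y_i\in\Sph$ such that every line makes an angle less than $\delta$ with one
of the lines $\R y_i$. Put
\[
q_i(x):=(y_i^\top x)^2-\cos^2(\delta)\,|x|^2,\qquad
P_t(x):=\prod_i\ \prod_{(G_1,\dots,G_t)\in\M^t}
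q_i\big((G_1\cdots G_t)^{-1}x\big)^2
\]
for $0\le t<T$. Thus $P_0=\prod_iq_i^2$, and empty products equal $1$. If
$G\in\M$, every factor of $P_t(x)$ occurs in $P_{t+1}(Gx)$. Since $G$ is
invertible, this gives
\begin{equation}\label{eq:push}
\hat P_{t+1}(Gx)\le C\hat P_t(x),\qquad G\in\M,\ 0\le t\le T-2 .
\end{equation}

List all the quadratic forms $q_i((G_1\cdots G_t)^{-1}x)$ with $t<T$,
including repetitions, as $Q_1,\dots,Q_J$. Then
$\prod_{t<T}P_t=\prod_{j\le J}Q_j^2$. Let $Z_j\ne\emptyset$ be the zero set
of $Q_j$ in $\Sph$. The finitely many matrices $G_1\cdots G_t$ do not depend
on $\delta$, and $W$ is even, continuous and positive on $\Sph$. We can
therefore fix $\delta$ so small that
\[
\max_{Z_j}W\le\lambda\min_{Z_j}W,\qquad j=1,\dots,J .
\]
Put $c_j:=\lambda\max_{Z_j}W$ and $c_{J+1}:=w$. Number the forms so that
$c_1\le\dots\le c_{J+1}$. Then
\begin{equation}\label{eq:levels}
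\lambda^{-2}c_j\le W\le\lambda^{-1}c_j\quad\text{on }Z_j,\qquad j\le J .
\end{equation}

\emph{Step 3: the polynomial.} For a positive multiple $d$ of $\mu$ and
$x\ne0$ define
\begin{align*}
F_d(x)&:=\varphi(x)^d\sum_{t=0}^{T}\lambda^{(t-T)d}\prod_{s<t}\hat P_s(x),\\
H_d(x)&:=|x|^d\sum_{j=1}^{J+1}c_j^d\prod_{k<j}\hat Q_k(x)^2,\\
V_d(x)&:=|x|^{4J}\big(F_d(x)+H_d(x)\big),
\end{align*}
and let all three vanish at $0$. The factor $|x|^{4J}$ clears the
denominators and leaves only even powers of $|x|$. Thus $V_d$ is a positive
definite SOS form of degree $d+4J$. From now on, $C$ denotes constants that
depend neither on $d$ nor on $x$. We claim that
\begin{equation}\label{eq:H}
W^d\le CH_d,\qquad H_d\le C\big(\lambda^{3d}W^d+F_d\big).
\end{equation}
By homogeneity it suffices to consider $x\in\Sph$.

Let $j$ be the first index with $c_j\ge W(x)$. For $k<j$ the point $x$ lies
in the compact set $\Sph\cap\{W\ge c_k\}$. By \eqref{eq:levels} this set does
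not meet $Z_k$, so $Q_k^2$ has a positive lower bound on it. The $j$th term
of $H_d$ now gives the first inequality.

For the second inequality, each term of $H_d$ with $c_j\le\lambda^3W(x)$ is
at most $C\lambda^{3d}W(x)^d$. Suppose that $c_j>\lambda^3W(x)$. For
$j\le k\le J$ the point $x$ then lies in $\Sph\cap\{W\le\lambda^{-3}c_k\}$,
which again does not meet $Z_k$. Hence
\[
c_j^d\prod_{k<j}Q_k(x)^2\le Cw^d\prod_{k\le J}Q_k(x)^2\le CF_d(x),
\]
where we used \eqref{eq:scale} and the term $t=T$ of $F_d$. This proves
\eqref{eq:H}.

\emph{Step 4: the decrease.} We show that each $x\in\Sph$ has a successor
$y\in A(\U)x$ with
\begin{equation}\label{eq:succ}
W(y)\le\rho_1W(x),\qquad
F_d(y)\le C(\lambda\rho_1)^d\big(F_d(x)+W(x)^d\big).
\end{equation}

In case (I), choose $i$ with $q_i(A(u)x)>0$. Since $\delta_0>2\delta$, we
have $q_i(A(u')x)<0$. By the intermediate value theorem, $y=A(v)x$ satisfies
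$P_0(y)=0$ for some $v\in[u,u']$. Only the term $t=0$ of $F_d(y)$ survives,
so $F_d(y)=\lambda^{-Td}\varphi(y)^d\le W(y)^d$. This gives \eqref{eq:succ}.

In case (II), let $y=Gx$ with the corresponding $G\in\M$. The term $t=0$ of
$F_d(y)$ is at most $\rho_1^d$ times the same term of $F_d(x)$. For $t\ge1$,
\eqref{eq:push} and the boundedness of $\hat P_0$ show that term $t$ of
$F_d(y)$ is at most $C(\lambda\rho_1)^d$ times term $t-1$ of $F_d(x)$. Again
\eqref{eq:succ} follows.

In case (III), \eqref{eq:succ} follows from $W\le\varphi$ and
$F_d\le C\varphi^d$.

Successors of unit vectors are uniformly bounded. Combining \eqref{eq:H} and
\eqref{eq:succ}, we obtain
\[
V_d(y)\le C(\lambda^3\rho_1)^dV_d(x).
\]
For large $d$ the factor on the right is at most $\rho^{d+4J}$. By
homogeneity, $V=V_d$ then satisfies \eqref{eq:goal}.
\end{proof}

The next example shows that Theorem~\ref{thm:hom} cannot be obtained by
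approximating a norm, which is the usual route under arbitrary switching.

\begin{example}\label{ex:nonconvex}
Consider
\[
x_1^+=x_2,\qquad x_2^+=-3x_1+ux_2,\qquad u\in[-7,7].
\]
If $x\ne0$ and $|x_2|\ge|x_1|/2$, the input $u=1/2+3x_1/x_2$ leads to the
line $x_2=x_1/2$. On this line the same rule gives $x^+=x/2$. From any other
nonzero state, $u=0$ leads to the region $|x_2|\ge|x_1|/2$. Hence the norm is
a fs-CLF with every rate in $(1/2,1)$. Since $\det A(u)=3$,
Theorem~\ref{thm:hom} applies.

However, no norm is a one-step CLF. Otherwise every point of its unit ball
$\mathcal B$ would have a successor in $\mathcal B$. Let $a>0$ be maximal
with $(a,0)\in\mathcal B$, and let $b$ be the maximum of $x_2$ on
$\mathcal B$. Taking successors shows that $(0,\pm3a)\in\mathcal B$, so that
$3a\le b$, and that $(b,y)\in\mathcal B$ for some $|y|\le b$. By convexity,
$\mathcal B$ contains the point $(3ab/(3a+|y|),0)$. Its first coordinate is
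at least $3a/2$, which contradicts the choice of $a$.
\end{example}

\subsection{Nonlinear systems}

We return to \eqref{eq:sys} under the following assumption.

\begin{assumption}\label{ass:g}
The set $\U$ is compact and convex and contains $0$ in its interior. The map
$g$ is continuous and
\begin{equation}\label{eq:expand}
g(x,u)=Bu+A(u)x+o(|x|)\qquad\text{as }x\to0,\text{ uniformly in }u\in\U,
\end{equation}
where $A$ is real-analytic near $\U$. Moreover, $B\ne0$ or $A(u)$ is
invertible for some $u\in\U$.
\end{assumption}

Every control-affine system $g(x,u)=f(x)+G(x)u$ with $f,G\in C^1$ and
$f(0)=0$ has an expansion \eqref{eq:expand}, with $B=G(0)$ and an affine $A$.
The proof below linearizes in the state only, as Gr\"une~\cite{Gruene} did at
singular points of continuous-time systems. It ends with a Weierstrass
approximation, as in~\cite{Peet}.

\begin{theorem}\label{thm:nonlinear}
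Let Assumption~\ref{ass:g} hold and let the norm be a fs-CLF with rate
$\sigma$. Let $\rho\in(\sigma,1)$ and let $S\subset\D$ be compact. Then there
are a positive definite, radially unbounded SOS polynomial $V$, an even
integer $\nu\ge2$ and constants $a_1,a_2,\ell>0$ such that
$\Omega:=\{V\le\ell\}$ contains $S$ and
\begin{equation}\label{eq:nl}
a_1|x|^\nu\le V(x)\le a_2|x|^\nu,\qquad
\min_{u\in\U}V(g(x,u))\le\rho^\nu V(x)\qquad\text{for all }x\in\Omega .
\end{equation}
Conversely, if such a $V$ exists, then the norm is a fs-CLF with every rate
in $(\rho,1)$.
\end{theorem}

\begin{proof}
The converse is immediate: $\Omega$ is a neighborhood of $0$, and
\eqref{eq:nl} yields trajectories in $\Omega$ with
$|x(t)|\le(a_2/a_1)^{1/\nu}\rho^t|x(0)|$. For the main statement fix
$\sigma<\sigma'<\rho_0<\rho_1<\rho$.

\emph{Step 1: a local polynomial CLF.} For $R>1$ consider the system of type
\eqref{eq:lin} given by
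\[
\tilde A(u,K):=A(u)+BK,\qquad
\tilde\U_R:=\big\{(u,K):\ u\in(1-1/R)\,\U\cap\ker B,\ |K|\le R\big\}.
\]
The set $\tilde\U_R$ is compact and convex, with nonempty interior in
$\ker B\times\R^{m\times n}$. We show that for large $R$ the norm is a fs-CLF
with rate $\sigma'$ for this system.

Let $\xi\in\Sph$ and $s_i\downarrow0$. Let $x^i(t),u^i(t)$ be the $M$-step
trajectories of \eqref{eq:sys} from $s_i\xi$ given by
Definition~\ref{def:fs}. Along a subsequence, $u^i(t)\to u_t$ and
$x^i(t)/s_i\to\xi_t$, with $\xi_0=\xi$ and $|\xi_M|\le\sigma^M$. By
\eqref{eq:expand},
\[
Bu^i(t)/s_i\to\xi_{t+1}-A(u_t)\xi_t .
\]
Hence $Bu_t=0$, and the limit lies in the range of $B$. If $\xi_t\ne0$, it
equals $BK_t\xi_t$ for some $K_t$. From the first $t$ with $\xi_t=0$ on, we
use the input $(0,0)$ instead. In either case, a product of $M$ matrices
$\tilde A(u_t,K_t)$ maps $\xi$ to a vector of norm less than $(\sigma')^M$.
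This strict inequality persists for nearby unit vectors, and after the $u_t$
are moved slightly towards $0$. By compactness of $\Sph$, one value of $R$
serves all $\xi$. The linear bound on intermediate states is automatic, since
$\tilde\U_R$ is compact.

If $B=0$, condition (a) of Theorem~\ref{thm:hom} holds by analyticity. If
$B\ne0$, increase $R$ so that $R\ge|B^\dagger A(0)|$, where $B^\dagger$ is
the pseudoinverse. Let $x\ne0$ be rigid. The vectors $BKx$ fill a
neighborhood of $0$ in the range of $B$, so this range is the line containing
all successors of $x$. In particular it contains $A(0)x$, and
$\tilde A(0,-B^\dagger A(0))x=0$. Thus condition (b) holds.

Let $V_0$ be the form given by Theorem~\ref{thm:hom} for the rate $\rho_0$.
Let $\nu$ be its degree and put $v:=V_0^{1/\nu}$. For small $x$ and all
$(u,K)\in\tilde\U_R$ we have $u+Kx\in\U$ and, uniformly,
\[
g(x,u+Kx)=\tilde A(u,K)x+o(|x|).
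\]
Since $v$ is continuous, positive definite and homogeneous of degree one,
there is $s_0>0$ such that $\min_uv(g(x,u))\le\rho_1v(x)$ whenever $v(x)<s_0$.

\emph{Step 2: a continuous extension.} Let $W$ be given by Lemma~\ref{lem:W}
for \eqref{eq:sys} and $\rho_1$. Put $\psi(s):=s/(1-s/s_0)$ for $0\le s<s_0$
and $\psi(s):=\infty$ for $s\ge s_0$. Choose $\beta$ with
$\beta|x|\ge2v(x)$ and define
\[
Y:=\min\{\psi\circ v,\ \beta W\}.
\]
This is a continuous map to $[0,\infty]$ and it is finite on $\D$. It
satisfies $Y\ge v$, and $Y(x)/v(x)\to1$ as $x\to0$. Moreover,
$\psi(\rho_1s)\le\rho_1\psi(s)$. Using the input that belongs to the smaller
of the two functions, we get
\begin{equation}\label{eq:Y}
\min_{u\in\U}Y(g(x,u))\le\rho_1Y(x)\qquad\text{whenever }Y(x)<\infty .
\end{equation}

\emph{Step 3: approximation.} Choose $b>0$ with $Y<b$ on $S$, and $r>0$ with
$v(x)\ge3b$ for $|x|\ge r$. Choose $\lambda\in(1,3/2)$ with
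$\lambda^2\rho_1\le\rho$, and put $\bar Y:=\min\{Y,3b\}$. The function
$(\bar Y/v)^{\nu/2}$, extended by $1$ at the origin, is continuous and
positive. Approximating it on $\{|x|\le3r\}$ gives a polynomial $h$ with
\[
\lambda^{-1/2}\,\bar Y\le(V_0h^2)^{1/\nu}\le\lambda^{1/2}\,\bar Y
\qquad\text{for }|x|\le3r .
\]
Define $V(x):=V_0(x)h(x)^2+(|x|/(2r))^{2k}$. This is a positive definite,
radially unbounded SOS polynomial. For large $k$,
\begin{equation}\label{eq:approx}
\lambda^{-1}\bar Y\le V^{1/\nu}\le\lambda\bar Y\quad\text{for }|x|\le r,
\qquad V^{1/\nu}>2b\quad\text{for }|x|\ge r .
\end{equation}
Indeed, the added term is an arbitrarily small fraction of $\bar Y^\nu$ on
$\{|x|\le r\}$ and exceeds $(2b)^\nu$ on $\{|x|\ge3r\}$. In between,
$\bar Y=3b$.

Put $\ell:=(2b)^\nu$. Since $Y\ge v$, the set $\{Y<3b\}$ lies in
$\{|x|<r\}$. Hence \eqref{eq:approx} gives $S\subseteq\Omega$ and the
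two-sided bound in \eqref{eq:nl}. For $x\in\Omega$ we have
$\bar Y(x)\le2\lambda b<3b$, so $\bar Y(x)=Y(x)$. The successor $y$ from
\eqref{eq:Y} also lies in $\{Y<3b\}$, and
\[
V(y)^{1/\nu}\le\lambda\rho_1Y(x)\le\lambda^2\rho_1V(x)^{1/\nu}
\le\rho\,V(x)^{1/\nu}.\qedhere
\]
\end{proof}

\begin{remark}
With $V$ as running cost and horizon $N=2$, the classic MPC scheme
of~\cite{NGGW} minimizes $V(g(x,u))$. Under the hypotheses of
Theorem~\ref{thm:nonlinear} there is therefore a polynomial running cost for
which this scheme is exponentially stabilizing on $\Omega$, without terminal
or contractive constraints.
\end{remark}

\begin{example}
The theorem fails if $g(0,u)$ is allowed to be nonlinear in $u$, or if $0$
may lie on the boundary of $\U$. Consider $x^+=-2x+u^2$ with $\U=[-1,1]$, or
equivalently $x^+=-2x+u$ with $\U=[0,1]$. Every small state can be steered to
$0$ in two steps, with overshoot at most $2$. But every successor of a state
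$x<0$ is at least $2|x|$. A positive definite polynomial behaves like
$ax^{2k}$ near $0$, so it increases from every small negative state.
\end{example}

\subsection{Systems with two input values}

We now consider the planar switched linear system
\begin{equation}\label{eq:sw}
x(t+1)=A_{u(t)}x(t),\qquad u(t)\in\{0,1\}.
\end{equation}
The obstruction is a bound on the area of the spikes of a sublevel set. For a
unit vector $z\in\R^2$, with $z^\perp$ its rotation by $\pi/2$, define the
double cone
\[
\Sigma(z,c):=\{r(z+tz^\perp):\ r\in\R,\ |t|\le c\}.
\]

\begin{lemma}\label{lem:area}
Let $z_1,\dots,z_q\in\R^2$ be pairwise linearly independent unit vectors. For
all sufficiently small $c>0$, depending only on these vectors, the following
holds. Let $V$ be $C^\infty$ near $0$ and not flat, with $V(0)=0$. Let its
first nonzero Taylor form $p$ have degree $d$ and satisfy
$\max_{\Sph}|p|=1$. Then there is $r_0>0$ such that, for all $j$ with at most
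two exceptions,
\begin{equation}\label{eq:area}
\area\big\{x\in\Sigma(z_j,c):\ a\le|x|\le r_0,\ |V(x)|\le s^d\big\}
\le\frac{16e\,s^3}{c^3a}
\end{equation}
whenever $s>0$ and $a\ge8s/c$.
\end{lemma}

\begin{proof}
Call a complex linear form on $\R^2$ normalized if its coefficient vector has
norm one. By compactness, for all small $c\in(0,1/4)$ every normalized form
$l$ satisfies $|l(z_j)|<2c$ for at most one $j$. Factor $p=\zeta\,l_1\cdots
l_d$ into normalized forms. Then $|\zeta|\ge1$. Let $b_j$ be the number of
indices $i$ with $|l_i(z_j)|<2c$. Since $\sum_jb_j\le d$, we have
$b_j\le d/3$ for all $j$ with at most two exceptions. Fix such a $j$ and write
$z=z_j$, $b=b_j$.

We have $|l_i(z)|^2+|l_i(z^\perp)|^2=1$. So the $b$ selected factors
correspond exactly to the roots of $t\mapsto p(z+tz^\perp)$ in the disc
$|t|<2c/\sqrt{1-4c^2}$. Let $p_1$ be the monic polynomial with these roots,
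and write $p(z+tz^\perp)=p_1(t)p_2(t)$. Both factors are real, because the
disc is symmetric under conjugation. The selected factors have slopes of
modulus at least $c$, and the other factors have modulus at least $c$ on
$[-c,c]$. Hence $|p_2|\ge c^d$ on $[-c,c]$.

By Taylor's theorem,
\[
f_r(t):=\frac{V(r(z+tz^\perp))}{r^dp_2(t)}
\]
converges to $p_1$ in $C^b([-c,c])$ as $r\to0$. Choose $r_0$ such that
$f_r^{(b)}\ge b!/2$ for $0<|r|\le r_0$. A point $r(z+tz^\perp)$ of the set in
\eqref{eq:area} satisfies $a/2\le|r|\le r_0$ and
\[
|f_r(t)|\le\varepsilon^d,\qquad\text{where }\varepsilon:=s/(c|r|)\le1/4 .
\]
If $b=0$, there is no such point.

If $b\ge1$, we use the classical divided difference estimate for sublevel
sets, cf.~\cite{CCW}. Suppose that $\{|t|\le c:|f_r(t)|\le\varepsilon^d\}$ has
measure $m>0$. This compact set contains points $t_0<\dots<t_b$ with gaps of
at least $m/b$. The divided difference of $f_r$ at these points equals
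$f_r^{(b)}/b!$ at an intermediate point. Therefore
\[
\frac12\le\varepsilon^d\sum_{i=0}^b\frac{(b/m)^b}{i!\,(b-i)!}
=\varepsilon^d\,\frac{(2b/m)^b}{b!}\le\varepsilon^d\,(2e/m)^b .
\]
Since $d/b\ge3$, it follows that $m\le4e\varepsilon^3$. The area element is
$|r|\,dr\,dt$, so the area in \eqref{eq:area} is at most
\[
2\int_{a/2}^\infty4e\,\frac{s^3}{c^3r^3}\,r\,dr=\frac{16e\,s^3}{c^3a}.
\qedhere
\]
\end{proof}

The bound in \eqref{eq:area} does not depend on $d$. This is what allows a
single system to exclude all degrees at once.

\begin{theorem}\label{thm:two}
Let $M\ge1$, $N:=3M+1$ and $\theta:=\pi/(2N)$. For all sufficiently large
$\gamma$, the pair
\begin{equation}\label{eq:pair}
A_0=\gamma\begin{pmatrix}\cos\theta&-\sin\theta\\
\sin\theta&\cos\theta\end{pmatrix},\qquad
A_1=\begin{pmatrix}\gamma^{2N+3}&0\\0&\gamma^{-4N-4}\end{pmatrix}
\end{equation}
has a neighborhood, consisting of pairs of invertible matrices, in which
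every system \eqref{eq:sw} has the following properties.
\begin{itemize}
\item[(i)] A fixed switching sequence of length $6M+4$ maps every $x$ to a
state of norm at most $(2/\gamma)|x|$. In particular, $|x|^2$ is a
$(6M+4)$-step CLF.
\item[(ii)] Let $1\le k\le M$. If $V$ is positive definite and $C^\infty$
near $0$, and
\begin{equation}\label{eq:weak}
\min_{\mathbf u\in\{0,1\}^k}V(A_{u(k-1)}\cdots A_{u(0)}x)\le V(x)
\end{equation}
for all small $x$, then $V$ is flat at $0$. In particular, no polynomial or
real-analytic function is a local $k$-step CLF.
\end{itemize}
\end{theorem}

\begin{proof}
For the pair \eqref{eq:pair}, $A_0^N$ is $\gamma^N$ times a quarter turn.
Hence $(A_1A_0^N)^2=-\gamma^{-1}I$. This product has $2N+2=6M+4$ factors, and
(i) follows by continuity.

\emph{Step 1: cones.} Put $z_j:=(\cos j\theta,\sin j\theta)$ for
$0\le j\le3M$. Fix $c$ as in Lemma~\ref{lem:area} for these vectors, with
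$\arctan c\le\theta/2$. Write $\Sigma_j:=\Sigma(z_j,c)$ and
$\mathcal C:=\Sigma(z_0,c/2)$. Every line in any $\Sigma_j$ makes an angle of
at least $\theta/2$ with the $x_2$-axis. Put $\lambda_0:=\gamma/2$ and
$\lambda_1:=\gamma^{2N+2}$. For large $\gamma$, and for all pairs sufficiently
close to \eqref{eq:pair}, we have
\begin{align}
&A_0^j\,\mathcal C\subseteq\Sigma_j,\qquad A_1\Sigma_j\subseteq\mathcal C,
\label{eq:cones}\\
&|A_ix|\ge\lambda_i|x|\ \text{ for }x\in\Sigma_j,\qquad
\lambda_i\ge\gamma/2,\qquad \lambda_i|\det A_i|\ge\gamma/2,\label{eq:growth}
\end{align}
for $i\in\{0,1\}$ and $0\le j\le3M$. For the last inequality, note that the
determinants in \eqref{eq:pair} are $\gamma^2$ and $\gamma^{-2N-1}$.

\emph{Step 2: trajectories in a sublevel set.} Suppose that $V$ is as in (ii)
but not flat. Normalize it as in Lemma~\ref{lem:area}, and take $d$ and $r_0$
from that lemma. Put $\Gamma:=\max\{1,|A_0|,|A_1|\}^k$. Decrease $r_0$ so that
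$V$ is positive definite and \eqref{eq:weak} holds for $|x|\le r_0$. Fix
$s\in(0,r_0/\Gamma)$ so small that
\[
V(x)\le s^d\ \text{ for }|x|\le s/2,\qquad
V(x)>s^d\ \text{ for }r_0/\Gamma\le|x|\le r_0 .
\]
Let $E:=\{\xi\in\mathcal C:s/4\le|\xi|\le s/2\}$. Its area is $c's^2$, where
$c'>0$ depends only on $M$.

From each $\xi\in E$ generate a trajectory as follows. At the times
$0,k,2k,\dots$ apply the lexicographically first block of $k$ inputs that
does not increase $V$. The resulting input sequence is a Borel function of
$\xi$. One block increases the norm by a factor of at most $\Gamma$.
Induction therefore gives
\begin{equation}\label{eq:stay}
|x(t)|<r_0/\Gamma\quad\text{and}\quad V(x(t))\le s^d
\qquad\text{whenever $k$ divides $t$}.
\end{equation}

Stop the trajectory as soon as it has used the input $0$ for $3M$ consecutive
steps. Up to that time, \eqref{eq:cones} shows that
$x(t)\in A_0^j\mathcal C\subseteq\Sigma_j$, where $j$ is the current number
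of consecutive zeros. By \eqref{eq:growth}, each such step increases the norm
by a factor of at least $\gamma/2>1$. In view of \eqref{eq:stay}, every
trajectory stops.

\emph{Step 3: comparison of areas.} For an input word $\mathbf w$ of length
$|\mathbf w|$, let $E_{\mathbf w}$ be the set of $\xi\in E$ whose trajectory
stops after exactly this word. No stopped word is a prefix of another one, so
$\sum2^{-|\mathbf w|}\le1$ by Kraft's inequality. The sets $E_{\mathbf w}$
partition $E$. Hence for some $\mathbf w$,
\[
\area E_{\mathbf w}\ge2^{-|\mathbf w|}c's^2 .
\]

At the times $|\mathbf w|-3M+j$, $j=1,\dots,3M$, the trajectories from
$E_{\mathbf w}$ lie in $\Sigma_j$. At least three of these times are
divisible by $k$. Choose one of them, say $t\ge1$, whose index $j$ is not
exceptional in Lemma~\ref{lem:area}. Let $\Pi$ be the transition matrix of the
first $t$ inputs of $\mathbf w$, and let $\Lambda$ be the product of the
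corresponding numbers $\lambda_i$. Then
\[
\Pi E_{\mathbf w}\subseteq
\big\{x\in\Sigma_j:\ \Lambda s/4\le|x|\le r_0,\ V(x)\le s^d\big\}.
\]
If $\gamma\ge64/c$, we may apply \eqref{eq:area} with $a=\Lambda s/4$. Since
$|\mathbf w|\le t+3M$, this yields
\[
|\det\Pi|\;2^{-t-3M}c's^2\le\frac{64e\,s^2}{c^3\Lambda}.
\]
By \eqref{eq:growth}, $\Lambda|\det\Pi|\ge(\gamma/2)^t$. Therefore
\[
(\gamma/4)^t\le\frac{2^{3M+6}e}{c^3c'} .
\]
The right-hand side depends only on $M$, and $t\ge1$. This is a contradiction
for large $\gamma$, which proves (ii). A flat analytic function vanishes near
$0$ and so cannot be positive definite.
\end{proof}

\begin{remark}
Flatness cannot be excluded in (ii). Approximating $W^2$ on $\Sph$ by an even
polynomial gives a rational CLF $V(x)=p(x)/|x|^{2j}$ of degree two, and
$\exp(-1/V)$ is then a $C^\infty$ CLF. For the systems of
Theorem~\ref{thm:two}, the smooth CLF guaranteed by~\cite{KT} is thus
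necessarily flat at the origin.
\end{remark}

\section{Conclusions and outlook}\label{sec:concl}

We have examined when a quadratic fs-CLF can be replaced by a polynomial
one-step CLF. Under Assumption~\ref{ass:g} and exponential controllability,
this is possible on every compact subset of the domain of null
controllability, with almost no loss in the decay rate. For switched linear
systems it can be impossible. In the examples of Theorem~\ref{thm:two},
passing from the norm to an arbitrary analytic function reduces the number of
steps by less than a factor of six. For such systems the finite-step
relaxation of~\cite{NGGW} is indispensable if one insists on polynomial
functions.

Several questions remain. Our proofs give no useful bound on the degree. They
do not provide an SOS certificate for the decrease condition, and the
minimizing feedback may be discontinuous. State constraints have not been
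treated. Finally, we do not know whether Theorem~\ref{thm:hom} holds for
families of singular matrices that satisfy neither (a) nor (b). This is the
only reason for the last condition in Assumption~\ref{ass:g}.

\end{document}
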